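# The Minimax Risk of Online Active Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner watches $n$ covariate vectors in $\mathbb R^d$ arrive one at a time, may label $k$ of them, and must estimate an $s$-sparse linear model. We determine the minimax squared error up to absolute constants, once $k$ exceeds an explicit burn-in. The result covers every covariate distribution with finite fourth moments that is invariant under permutations and sign changes. The error is of order
$$\frac{\sigma^2 s}{k}\Big(\frac1{\phi_d}+\frac1{\phi_{d/2}}+\frac1{\phi_{d/4}}+\dots+\frac1{\phi_s}\Big),$$
where $\phi_N$ is the factor by which norm thresholding raises the variance of the covariates in dimension $N$. A linear-time algorithm attains this rate with no condition on the smallest coefficient, and the lower bound holds for all algorithms and all distributions. For Gaussian covariates the sum is of order $\log\big(1+d/(s+\log(n/k))\big)$. When it diverges we find the exact leading constant, and show that seeing all $n$ vectors in advance does not improve it.

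## 1 Introduction

This paper determines how much online active learning can help in sparse linear regression. Covariates arrive in a stream, outcomes are expensive, and the learner must decide on arrival which outcomes to pay for.

Consider a clinic that records thousands of cheap measurements on every patient but can run a costly assay on only a few patients. If it knew which measurements predict the assay, it would test the patients who are extreme in those measurements. It does not know this, and finding out uses the same budget.

Riquelme, Johari and Zhang [18] analyzed this problem when all $d$ coordinates matter. Labeling the observations of largest norm lowers the error from $\sigma^2d/k$ to $\sigma^2d/(k\phi_d)$. For Gaussian data $\phi_d$ is of order $1+\log(n/k)/d$, so the gain fades in high dimension. For sparse models, which were their main goal, they recover the support from a passive sample and then threshold on it. This gives error $\sigma^2s/(k\phi_s)$, provided every nonzero coefficient is large enough for passive recovery. Their lower bound concerns least squares with $k>d$. It remained open whether selection can help to *find* the relevant coordinates, and what the optimal error is.

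We answer both questions. First, we give an algorithm that repeatedly halves a set of candidate coordinates and thresholds on the survivors. Its error is the sum displayed in the abstract (Theorem 3.1). Second, we prove a matching lower bound against every selection rule and every estimator (Theorem 4.1). The dense rate of [18] is the case $s=d$, and their sparse rate corresponds to the smallest term of the sum. The characterization extends to correlated elliptical covariates. Third, for standard Gaussian covariates we show that the minimax risk is asymptotic to
$$\frac{2\sigma^2s}{k}\log\frac{d}{s+\log(n/k)}$$
when the logarithm diverges, both for streams and for pools (Theorem 3.4).

These results show that, in the minimax sense, sparsity does not remove the need for very long streams. Suppose the coordinates are independent and $s+k\log(en/k)\le d^{1-\varepsilon}$. Then no algorithm improves on the passive rate by more than a constant, whatever the marginals are (Corollary 4.2). Dependence changes the picture: for multivariate $t$ covariates the gain is a power of $n/k$, even when $k\ll d$.

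The passive minimax rate $\sigma^2s\log(ed/s)/k$ is due to [17, 21], and its constant 2 under Gaussian design appears in [20]. Work on active regression and subsampling, such as [7, 19, 22], mostly treats dense models. The closest literature is adaptive sensing, in which any measurement of squared norm $d$ is allowed. There, nonadaptive designs have error at least of order $\sigma^2s\log(d/s)/k$ [5], and adaptive ones at least of order $\sigma^2s/k$ [2]; see also [6]. Adaptive procedures can remove the dependence on $d$ from the signal strength needed for support recovery [14]. Davenport et al. [9] restrict the measurements to a fixed ensemble and prove lower bounds that do not capture the logarithmic factor. Aksoylar and Saligrama [1] argue that adaptivity helps only when measurement power can be moved between coordinates. Our formula quantifies this when power can be moved only by selecting from random data. To our knowledge, the optimal dependence on $n$ was not known even for Gaussian covariates.

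Section 2 sets up the problem. Section 3 gives the algorithm and the main results, and Section 4 gives the lower bound. Section 5 evaluates the formula in examples, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Problem Definition

Let $d\ge2$, $1\le s\le d$ and $1\le k\le n$, and put $m=n/k$. The vectors $X^1,\dots,X^n$ are i.i.d. from a known distribution $\mathbf D$ on $\mathbb R^d$ with $0<\mathbb E\|X\|^2<\infty$. Their outcomes are
$$Y^i=\langle X^i,\beta\rangle+\sigma\epsilon^i,$$
where $\sigma>0$ and the $\epsilon^i$ are independent standard normal variables.

After seeing $X^i$, an algorithm decides irrevocably whether to observe $Y^i$. It may use everything seen so far, as well as its own randomness. It observes at most $k$ outcomes and returns an estimate $\hat\beta$. The minimax risk is
$$R=\inf_{\text{algorithms}}\ \sup_{\|\beta\|_0\le s,\ \|\beta\|\le B}\mathbb E\|\hat\beta-\beta\|^2 .$$
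A *pool* algorithm sees all $n$ vectors first, and then requests $k$ distinct labels one at a time. Its minimax risk $R_{\rm pool}$ is at most $R$.

We call $\mathbf D$ *symmetric* if it is invariant under permutations and sign changes of the coordinates, with $\mathbb EX_1^2=1$ and $\mathbb EX_1^4<\infty$. Examples are i.i.d. symmetric coordinates, rotation-invariant laws, and mixtures of these. For such $\mathbf D$, the loss $\|\hat\beta-\beta\|^2$ equals the excess prediction error.

For an integrable $Z\ge0$, the *threshold rule* accepts when $Z$ is above its upper $1/m$-quantile and rejects when it is below. At the quantile it randomizes, so that it accepts with probability exactly $1/m$. Let $T(Z)$ be the mean of $Z$ given acceptance. No rule with this acceptance probability gives a larger mean. Hence every random variable $a\in[0,1]$ satisfies
$$\mathbb E[aZ]\le T(Z)\max\{\mathbb Ea,\,1/m\}. \tag{1}$$
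The functional $T$ is monotone, positively homogeneous and subadditive, and $T(Z)\ge\mathbb EZ$.

The *gain in dimension $N$* is
$$\phi_N=\frac1N\max_{|A|=N}T\big(\|X_A\|^2\big),\qquad 1\le N\le d .$$
Clearly $N\phi_N$ is nondecreasing. Also $\phi_N$ is nonincreasing, because $\|X_A\|^2=N^{-1}\sum_{j\in A}\|X_{A\setminus\{j\}}\|^2$ when $|A|=N+1$. Our results are stated in terms of
$$H=\sum_{r=0}^{\ell-1}\frac1{\phi_{d_r}},\qquad d_r=\lfloor d/2^r\rfloor,\qquad \ell=1+\lfloor\log_2(d/s)\rfloor .$$
Note that $s\le d_{\ell-1}<2s$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 3 Algorithm and Main Results

Let $\mathbf D$ be symmetric. Write $Q_A$ for the law of $X$ given that the threshold rule for $\|X_A\|^2$ accepts it. Under $Q_A$, each coordinate in $A$ has variance $\phi_{|A|}$.

Suppose $N$ candidate coordinates remain and we are looking for coefficients of size $\mu$. About $\sigma^2/(\mu^2\phi_N)$ labels should suffice to discard half of the candidates. Going from $d$ candidates down to $s$ then costs $\sigma^2H/\mu^2$ labels. With budget $k$ this gives $\mu^2\approx\sigma^2H/k$, and the coefficients below that level contribute error $s\mu^2$.

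The coefficients also act as noise for one another. This determines a burn-in $K$, defined by
$$K=\sum_{r=0}^{\ell-1}\kappa_{N_r},\qquad N_r=\min\{d,3d_r\},\qquad \kappa_N=\frac{\mathbb E_{Q_{[N]}}[X_1^4+sX_1^2X_2^2]}{\phi_N^2}.$$
Always $K\ge\ell$. For Gaussian data $K\asymp s\log(ed/s)$ for every $n$, which is the usual sample size for sparse regression. We also put $H'=\sum_r1/\phi_{N_r}$. Since $\phi_{N_r}\ge\phi_{d_r}/3$, we have $H'\le3H$.

### 3.1 Multiscale Thresholding Algorithm

The algorithm works in passes. Each pass improves the current estimate using a fresh part of the stream.

> **Algorithm 1: one pass.** The input is an $s$-sparse vector $b$ and a real number $q\ge K$.
>
> Set $S=[d]$. For $r=0,\dots,\ell-1$:
>
> 1. If $|S|>N_r$, abort. Otherwise choose any $A\supseteq S$ with $|A|=N_r$.
> 2. Label the next $q_r=\lceil q/(H'\phi_{N_r})+q\kappa_{N_r}/K\rceil$ observations accepted by the threshold rule for $\|X_A\|^2$.
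> 3. For each of these observations and each $j\in S$, compute $U_j=X_j(Y-\langle X,b\rangle)/\phi_{N_r}$.
> 4. If $r<\ell-1$, give $j$ a *vote* when $|\sum U_j|>5(\sum U_j^2)^{1/2}$, with sums over this stage. Remove from $S$ every $j$ with fewer than $(r+1)/2$ votes so far.
> 5. If $r=\ell-1$, form $\tilde b$ by adding the stage average of $U_j$ to $b_j$ for each $j\in S$. Leave the other coordinates unchanged.
>
> Return $\tilde b$ with all but its $s$ largest entries in absolute value set to zero. The pass also aborts if it would need to read more than $48qm$ observations. An aborted pass returns $b$.

*Multiscale Thresholding* starts from $b=0$ and runs $P=\lfloor k/(96q_*)\rfloor$ passes, where $q_*=8C_1K$ and $C_1=6\cdot10^4$. Pass $i$ uses $q=q_*+2^{i-P}k/192$. We have not optimized the constants. Given the thresholds and the numbers $\phi_N,\kappa_N$, the total time is $O(nd)$. The algorithm needs neither $\sigma$ nor $B$.

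Several ingredients have precedents. Reweighting promising coordinates in batches was suggested, without analysis, in [18, Appendix K]. Successive elimination comes from distilled sensing and sequential thresholding [12, 15]. The vote is a sign-symmetric $t$-test [10], and the outer loop is a form of iterative hard thresholding [3].

### 3.2 Main Theorem

**Theorem 3.1.** *Let $\mathbf D$ be symmetric. Multiscale Thresholding reads at most $n$ observations and labels at most $k$. For every $s$-sparse $\beta$,*
$$\mathbb E\|\hat\beta-\beta\|^2\le C\,\frac{\sigma^2sH}{k}+4\|\beta\|^2e^{-ck/K}.$$

The proof is in Appendix A. Combining this with the estimator $\hat\beta=0$ and the lower bound of Theorem 4.1 gives the minimax rate.

**Corollary 3.2.** *If $\mathbf D$ is symmetric and $k\ge CK\log\big(2+kB^2/(\sigma^2sH)\big)$, then*
$$R\asymp\min\Big\{B^2,\ \frac{\sigma^2sH}{k}\Big\}.$$

The constants do not depend on $\mathbf D$, and the length of the stream is unrestricted.

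### 3.3 Correlated and Gaussian Covariates

Whitening destroys sparsity, so correlated covariates need a different statistic. We replace the factor $X_j$ in $U_j$ by $(\Sigma^{-1}X)_j$, and we threshold the Mahalanobis norm of $(\Sigma^{-1}X)_A$. Appendix B proves the following.

**Corollary 3.3.** *Let $X=\Sigma^{1/2}V$, where the law of $V$ is symmetric and rotation invariant, and the eigenvalues of $\Sigma$ lie in $[1/\rho,\rho]$. Compute $H$ and $K$ from $V$. Then Theorem 3.1 holds for the modified algorithm, and Corollary 3.2 holds, with constants depending only on $\rho$.*

For Gaussian covariates, write
$$L=\log(n/k),\qquad x=\frac d{s+L}.$$
Then $H\asymp\log(1+x)$ and $K\asymp s\ell$ (Appendix E). In this case we can also treat pools and identify the leading constant.

**Theorem 3.4.** *Let $\mathbf D=\mathcal N(0,I_d)$.*

*(a) If $k\ge\ell$, then $R_{\rm pool}\ge c\min\{B^2,\ \sigma^2s\log(1+x)/k\}$.*

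*(b) Put $\Theta=\sigma^2s\log(x)/k$. Consider any sequence of problems with $x\to\infty$, $B^2/\Theta\to\infty$ and $k/(s\ell\log(B^2/\Theta))\to\infty$. Then*
$$R=(2+o(1))\,\Theta\qquad\text{and}\qquad R_{\rm pool}=(2+o(1))\,\Theta .$$

The proof is in Appendix F. Selection therefore replaces $s$ by $s+\log(n/k)$ inside the logarithm of the passive risk. For $s=o(d)$, the logarithmic factor is bounded exactly when $\log(n/k)\gtrsim d$.

### 3.4 Proof of Theorem 3.1

We outline the argument here. Let $\Delta=\beta-b$. If $\Delta_j=0$, then $U_j$ has a symmetric law. Such a coordinate rarely gets a vote, whatever the noise level, so the candidate set shrinks geometrically.

The sizes $q_r$ give all stages the same variance bound $v_j$. A coordinate with $\Delta_j\ne0$ then misses a vote with probability $O(v_j/\Delta_j^2)$. Removal requires missing a majority of the votes so far. The probability of ever being removed therefore has the same order, with no factor $\ell$, and the coordinate contributes $O(v_j)$ to the risk whatever its size. Summing over $j$ shows that a pass divides the error by four, up to an additive $O(\sigma^2sH/q)$.

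## 4 Lower Bound

The lower bound requires no symmetry and no burn-in. For $0<M\le\infty$, let $H_M$ be defined like $H$, with every $X_j^2$ replaced by $\min\{X_j^2,M\}$.

**Theorem 4.1.** *For every distribution $\mathbf D$,*
$$R\ge\frac1{128}\min\Big\{B^2,\ \frac{\sigma^2sH}{144\,k}\Big\}.$$
*The same bound holds with $H_M$ in place of $H$ whenever $MH_M\ge144\,k\log(16d/s)$.*

The proof is in Appendix C. Bounding the total energy of the labeled vectors, as in [2, 18], gives only the first term $1/\phi_d$. To obtain the whole sum, we must rule out an algorithm whose labels serve all scales at once.

We follow the posterior probability that each coefficient is nonzero. At any time, at most $d_r$ coordinates can receive a gain larger than $\phi_{d_r}$. While their posteriors are below about $2^{r/2}$ times the prior, these coordinates carry only a fraction $O(2^{-r/2})$ of the expected posterior mass, and these fractions are summable. We build a convex potential that encodes this fact at all scales together. Its expected increase is bounded per label, while a successful algorithm must raise it by a multiple of $H$. Tracking a function of the posterior is a classical method in feedback coding and active hypothesis testing [4, 16]. What is new here is the multiscale potential.

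The truncated version of the theorem limits what heavy tails can achieve when $k\ll d$.

**Corollary 4.2.** *Fix $\varepsilon\in(0,1)$. Suppose the coordinates of $X$ are independent with $\mathbb EX_j^2=1$, and $s+k\log(en/k)\le d^{1-\varepsilon}$. For all $d$ larger than a constant depending only on $\varepsilon$,*
$$R\ge c\min\{B^2,\ \varepsilon\sigma^2s\log(d)/k\}.$$

The same method shows that the labels must guide the selection. The next bound is a random-design version of [5]. Both results are proved in Appendix D.

**Proposition 4.3.** *For algorithms whose selections do not depend on the observed outcomes, the first bound of Theorem 4.1 holds with $\ell/\phi_d$ in place of $H$.*

## 5 Examples

The table evaluates our formula for five symmetric distributions. Here $0<\alpha\le2$, $\nu>4$ and $\gamma=1-2/\nu$. Entries hold up to constants depending on $\alpha$ or $\nu$, and are derived in Appendix E.

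| Covariates | $\phi_N$ | $H$ | Upper bound on $K$ |
|---|---|---|---|
| Independent signs | $1$ | $\ell$ | $s\ell$ |
| Gaussian | $1+L/N$ | $\log\big(1+\frac d{s+L}\big)$ | $s\ell$ |
| Independent, Weibull magnitudes of shape $\alpha$ | $1+L^{2/\alpha}/N$ | $\log\big(1+\frac d{s+L^{2/\alpha}}\big)$ | $(s+L^{4/\alpha})\ell$ |
| Independent Student $t_\nu$ | $1+(mN)^{2/\nu}/N$ | $\log\big(1+\frac{d^\gamma}{s^\gamma+m^{2/\nu}}\big)$ | $d$ |
| Multivariate $t_\nu$ | $m^{2/\nu}$ | $\ell\,m^{-2/\nu}$ | $s\ell$ |

With independent $t_\nu$ coordinates, $m=d^{\nu/2-1}$ already gives $H\asymp1$. Past the burn-in, a stream of polynomial length thus removes the logarithmic factor. Since $\phi_d\asymp1$ in this case, Proposition 4.3 shows that every rule that ignores the labels is worse by a factor of order $\log(ed/s)$.

The last two rows have the same marginals but very different risks. Under the multivariate $t$ law, some observations are large in all coordinates at once, so they are useful before anything is known about the support.

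## 6 Conclusion

For symmetric and well-conditioned elliptical covariates, the difficulty of online active sparse regression is determined by the thresholding gains at the dyadic dimensions between $s$ and $d$. Thresholding on a shrinking set of candidates is minimax optimal up to constants.

Our upper bound assumes that $\mathbf D$ and $s$ are known, and we do not claim that the burn-in is optimal. For distributions without symmetry the lower bound remains valid but need not be tight. Finding the minimax risk for those distributions, and for non-Gaussian pools, remains open.

# Appendix

## A Proof of Theorem 3.1

Fix the input $b$ of a pass. Then $\Delta=\beta-b$ has at most $2s$ nonzero entries.

**Lemma A.1.** *Let $|A|=N\ge2$, $j\in A$ and $X\sim Q_A$. Then $\mathbb EU_j=\Delta_j$, and the law of $U_j$ is symmetric about zero if $\Delta_j=0$. Moreover, with $\lambda=1$,*
$$\mathbb EU_j^2\le\lambda\Big[\frac{\sigma^2}{\phi_N}+\kappa_N\Big(\Delta_j^2+\frac{\|\Delta\|^2}s\Big)\Big]. \tag{2}$$

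*Proof.* We may take $A=[N]$ and $j=1$. The law $Q=Q_A$ is invariant under sign changes and under permutations of $A$. Also $\phi_NU_1=X_1(\langle X,\Delta\rangle+\sigma\epsilon)$. This gives the first two claims, and
$$\phi_N^2\,\mathbb EU_1^2=\sigma^2\phi_N+\sum_{l=1}^d\Delta_l^2\,\mathbb E_Q[X_1^2X_l^2].$$

Let $l\notin A$. Put $Z=\|X_A\|^2$ and $Z'=Z-X_2^2+X_l^2$. The acceptance probability $a(Z)$ is nondecreasing in $Z$, so
$$X_1^2\,\big(a(Z)-a(Z')\big)\,(X_2^2-X_l^2)\ge0 .$$
Take expectations under $\mathbf D$, and exchange coordinates $2$ and $l$ in the terms containing $Z'$. This gives $\mathbb E_Q[X_1^2X_l^2]\le\mathbb E_Q[X_1^2X_2^2]$. Hence
$$\phi_N^2\,\mathbb EU_1^2\le\sigma^2\phi_N+\Delta_1^2\,\mathbb E_QX_1^4+(\|\Delta\|^2-\Delta_1^2)\,\mathbb E_Q[X_1^2X_2^2], \tag{3}$$
which implies (2). ∎

The next lemma uses only the conclusions of Lemma A.1. We allow any $\lambda\ge1$ for use in Appendix B.

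**Lemma A.2.** *A pass labels at most $3q$ observations, and its output $b'$ satisfies*
$$\mathbb E\|b'-\beta\|^2\le\frac{C_1\lambda\sigma^2sH}q+\Big(\frac18+\frac{C_1\lambda K}q\Big)\|\Delta\|^2 .$$

*Proof.* We have $\sum_rq_r\le2q+\ell\le3q$. Analyze the pass on an infinite stream with no limit on reading. It reads at most $3qm$ observations in expectation, so it exceeds the limit $48qm$ with probability at most $1/16$.

Given the past, the observations labeled in a stage are i.i.d. from $Q_A$. By (2) and the choice of $q_r$, every stage satisfies
$$\frac{\mathbb EU_j^2}{q_r}\le v_j:=\frac\lambda q\Big[\sigma^2H'+K\Big(\Delta_j^2+\frac{\|\Delta\|^2}s\Big)\Big].$$
The sum of $v_j$ over any set of at most $6s$ coordinates is at most
$$\bar v:=\lambda\,(18\sigma^2sH+7K\|\Delta\|^2)/q .$$

*Coordinates with $\Delta_j=0$.* Given their absolute values, the $U_j$ of a stage have independent uniform signs. By Hoeffding's inequality, a vote has conditional probability at most $2e^{-25/2}<2^{-16}$. To survive $t$ voting stages, $j$ needs at least $t/2$ votes. This has probability at most $2^t2^{-8t}=2^{-7t}$.

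An abort in step 1 of stage $t$ requires $|S|>3d_t\ge2s+d_t$. In that case more than $d2^{-t}$ coordinates with $\Delta_j=0$ have survived. By Markov's inequality, the probability of any such abort is at most $\sum_{t\ge1}2^{-6t}=1/63$. The total probability of aborting is therefore below $1/8$.

*Coordinates with $\Delta_j\ne0$.* Say that $j$ *misses* if it takes part in a voting stage and gets no vote. Let $\bar U_j$ be the stage average. A miss implies
$$|\bar U_j-\Delta_j|\ge|\Delta_j|/2\qquad\text{or}\qquad 25\,q_r^{-2}\textstyle\sum U_j^2\ge\Delta_j^2/4 .$$
By the inequalities of Chebyshev and Markov, a miss has conditional probability at most $\delta_j=104v_j/\Delta_j^2$.

Removal after $t$ stages requires at least $\lfloor t/2\rfloor+1$ misses. If $\delta_j\le1/8$, the probability that $j$ is ever removed is at most
$$\sum_{t\ge1}2^t\delta_j^{\lfloor t/2\rfloor+1}\le\sum_{i\ge1}(4\delta_j)^i\le8\delta_j .$$
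The bound $8\delta_j$ is trivial when $\delta_j>1/8$. Removed coordinates therefore contribute at most $\sum_{j:\Delta_j\neq0}8\delta_j\Delta_j^2\le832\bar v$ to the expected squared error of $\tilde b$.

*The last stage.* At most $3d_{\ell-1}<6s$ coordinates remain. Each is estimated from fresh data, without bias and with variance at most $v_j$. Thus
$$\mathbb E\big[\|\tilde b-\beta\|^2;\ \text{no abort}\big]\le833\bar v .$$
The output is a nearest $s$-sparse vector to $\tilde b$, so $\|b'-\beta\|\le2\|\tilde b-\beta\|$. An aborted pass has error $\|\Delta\|^2$. The total is at most $3332\bar v+\|\Delta\|^2/8$, which proves the lemma. ∎

We now prove the theorem. The parameters $q$ of the $P$ passes sum to at most $k/96+k/96=k/48$. So the algorithm reads at most $km=n$ observations and labels at most $k$.

Let $e_i$ be the expected squared error after pass $i$, so that $e_0=\|\beta\|^2$. Lemma A.2 gives
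$$e_i\le\tfrac14e_{i-1}+192\,C_1\,2^{P-i}\sigma^2sH/k .$$
Hence $e_P\le4^{-P}\|\beta\|^2+384\,C_1\sigma^2sH/k$. Finally, $4^{-P}\le4e^{-ck/K}$. This also covers the case $P=0$. ∎

## B Proof of Corollary 3.3

Let $w_j=\Sigma^{-1/2}e_j$, where $e_j$ now denotes the $j$-th standard basis vector. Let $\Pi_A$ be the orthogonal projection onto the span of $\{w_j:j\in A\}$. The modified algorithm thresholds $\|\Pi_AV\|^2$ and uses
$$U_j=\langle w_j,V\rangle\,(Y-\langle X,b\rangle)/\phi_N,\qquad N=|A|.$$
The residual equals $\langle V,\theta\rangle+\sigma\epsilon$ with $\theta=\Sigma^{1/2}\Delta$. Note that $\langle w_j,\theta\rangle=\Delta_j$.

Choose an orthonormal basis that starts with $w_j/\|w_j\|$ and whose first $N$ vectors span the range of $\Pi_A$. The law of $V$ is unchanged in this basis. So $U_j/\|w_j\|$ is the statistic of Lemma A.1 for the vector $\theta$, whose first coordinate is $\Delta_j/\|w_j\|$. It follows that $\mathbb EU_j=\Delta_j$, and that $U_j$ has a symmetric law when $\Delta_j=0$.

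Rotation invariance in the first $N$ coordinates gives $\mathbb E_QV_1^4=3\mathbb E_Q[V_1^2V_2^2]\le3\kappa_N\phi_N^2/s$. Also $\|w_j\|^2\le\rho$ and $\|\theta\|^2\le\rho\|\Delta\|^2$. Therefore (3) implies (2) with $\lambda=3\rho^2$. The upper bound follows as in Appendix A, with $q_*=8C_1\lambda K$.

For the lower bound, $\|X_A\|^2\le\rho\|\Pi V\|^2$, where $\Pi$ projects onto the span of the rows of $\Sigma^{1/2}$ indexed by $A$. The gains of $X$ are thus at most $\rho$ times those of $V$, and Theorem 4.1 applies. ∎

## C Proof of Theorem 4.1

As in [2], we use a Bernoulli prior and then discard the vectors that are not sparse.

**Lemma C.1.** *Let $s\mu^2\le B^2$ and $p=\eta s/d$, with $0<\eta\le1/2$. Let $\beta=\mu\zeta$, where the $\zeta_j$ are i.i.d. Bernoulli$(p)$. If every algorithm has Bayes risk at least $r_0$, then $R\ge r_0-2\eta\mu^2dp$. The same holds for pools.*

*Proof.* Project $\hat\beta$ onto the convex set $\{b\in[0,\mu]^d:\sum_jb_j\le s\mu\}$. This does not increase the loss when $J=\sum_j\zeta_j\le s$. When $J>s$, the loss after projection is at most $\mu^2(s+J)\le2\mu^2J(J-1)/s$. Finally, $\mathbb E[J(J-1)]\le(dp)^2$. ∎

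We prove both statements of the theorem together, with $M=\infty$ giving the first. In this appendix $\phi_N$ and $H$ denote the quantities truncated at $M$. Put $Z_{ij}=\min\{(X^i_j)^2,M\}$. Use the prior of Lemma C.1 with
$$p=\frac s{16d},\qquad \mu_0^2=\frac{\sigma^2H}{144k},\qquad \mu^2=\min\{\mu_0^2,\ B^2/s\}.$$
The hypothesis on $M$ says that $\mu_0^2M/\sigma^2\ge\log(1/p)$.

Let $\mathcal F_i$ be generated by the algorithm's random seed and everything it observes through time $i$. Let $a_i\in\{0,1\}$ indicate whether $X^i$ is labeled. It is a function of $\mathcal F_{i-1}$ and $X^i$, and $X^i$ is independent of $(\mathcal F_{i-1},\zeta)$. Define
$$\pi_{ij}=\mathbb P(\zeta_j=1\mid\mathcal F_i,\zeta_{-j}),$$
where $\zeta_{-j}$ denotes all the other coordinates. Then $\pi_{0j}=p$.

**Step 1: the potential.** Put $p_r=2^{(r+1)/2}p$ for $-1\le r\le\ell-1$. Then $p_{-1}=p$ and $p_{\ell-1}\le1/4$. Also $\sum_{r\ge0}p_rd_r\le5dp$. For $u\in[0,1]$, define
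$$W(u)=\max_{0\le r<\ell}\frac{\min\{u,p_r\}}{\phi_{d_r}},\qquad \Phi(u)=\int_p^1(u-v)_+\frac{W(v)}{v^2}\,dv .$$
The function $W$ is nondecreasing, and $W(u)/u$ is nonincreasing. The function $\Phi$ is convex and nonnegative, and it vanishes on $[0,p]$.

On $[p_{r-1},p_r]$ we have $W(v)\ge v/\phi_{d_r}$. Hence $\int_p^{1/4}W(v)v^{-2}dv\ge\frac{\log2}2H\ge H/3$, and so
$$\Phi(u)\ge uH/6\qquad\text{for }u\ge1/2. \tag{4}$$

**Step 2: the effect of one label.** Condition on $\mathcal F_{i-1}$, $X^i$ and $\zeta_{-j}$. Write $\pi=\pi_{i-1,j}$ and $\pi'=\pi_{ij}$. If $a_i=0$, then $\pi'=\pi$.

If $a_i=1$, the label has density $f=\pi f_1+(1-\pi)f_0$. Here $f_0,f_1$ are normal densities of variance $\sigma^2$ whose means differ by $\mu X_j^i$. We have $\pi'=\pi f_1/f$ and $\mathbb E\pi'=\pi$. We bound the increase of $\Phi$ in two ways.

First, $W(v)\le W(\pi)(1+v/\pi)$. So, almost everywhere,
$$\Phi''(v)\le\frac{W(\pi)}\pi\Big(\frac1v+\frac\pi{v^2}\Big).$$
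The expression in parentheses is the second derivative of $(v-\pi)\log(v/\pi)$. This function and its first derivative vanish at $\pi$. Integrating twice and taking expectations gives
$$\mathbb E\Phi(\pi')-\Phi(\pi)\le\frac{W(\pi)}\pi\,\mathbb E\Big[(\pi'-\pi)\log\frac{\pi'}\pi\Big]=W(\pi)\big[\mathrm{KL}(f_1\|f)+\mathrm{KL}(f\|f_1)\big].$$
By convexity of the divergence, the last bracket is at most $\mu^2(X^i_j)^2/\sigma^2$.

Second, convexity of $\Phi$ gives $\mathbb E\Phi(\pi')\le\pi\Phi(1)$. We have $\pi(1-v)-(\pi-v)_+\le\min\{\pi,v\}$ and $\min\{\pi,v\}W(v)/v\le W(\pi)$. Therefore
$$\mathbb E\Phi(\pi')-\Phi(\pi)\le\int_p^1\min\{\pi,v\}\frac{W(v)}{v^2}\,dv\le W(\pi)\log(1/p).$$

The smaller of the two bounds is at most $W(\pi)\mu_0^2Z_{ij}/\sigma^2$. Summing over $i$ and $j$,
$$\sum_j\mathbb E\Phi(\pi_{nj})\le\frac{\mu_0^2}{\sigma^2}\sum_{i,j}\mathbb E\big[a_iZ_{ij}W(\pi_{i-1,j})\big]. \tag{5}$$

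**Step 3: what selection can achieve.** Fix $i$ and put
$$\alpha_i=\mathbb E[a_i\mid\mathcal F_{i-1}]+1/m,\qquad g_j=\mathbb E[a_iZ_{ij}\mid\mathcal F_{i-1}]/\alpha_i .$$
These conditional expectations do not change if we also condition on $\zeta$. By (1), every nonempty set $A$ satisfies $\sum_{j\in A}g_j\le|A|\phi_{|A|}$.

Let $A_r$ index the $d_r$ largest of the $g_j$. Then $g_j\le\phi_{d_r}$ for $j\notin A_r$. By considering the index $r$ that attains the maximum in $W(u)$, we get for every $u$
$$W(u)\,g_j\le u+\sum_{r=0}^{\ell-1}\mathbf 1\{j\in A_r\}\frac{p_rg_j}{\phi_{d_r}} .$$
Take $u=\pi_{i-1,j}$ and sum over $j$:
$$\sum_jW(\pi_{i-1,j})\,g_j\le\sum_j\pi_{i-1,j}+\sum_{r\ge0}p_rd_r\le\sum_j\pi_{i-1,j}+5dp .$$

The budget gives $\sum_i\mathbb E\alpha_i\le2k$. Since $\alpha_i$ is $\mathcal F_{i-1}$-measurable, it also gives
$$\sum_i\mathbb E[\alpha_i\pi_{i-1,j}]=\sum_i\mathbb E[\alpha_i\zeta_j]=\mathbb E\Big[\zeta_j\sum_i(a_i+1/m)\Big]\le2kp .$$
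Consequently,
$$\sum_{i,j}\mathbb E\big[a_iZ_{ij}W(\pi_{i-1,j})\big]\le12\,k\,dp. \tag{6}$$

**Step 4: the Bayes risk.** By (4), (5) and (6),
$$\sum_j\mathbb E[\pi_{nj};\ \pi_{nj}\ge1/2]\le\frac6H\cdot\frac{\mu_0^2}{\sigma^2}\cdot12\,k\,dp=\frac{dp}2 .$$
Since $\sum_j\mathbb E\pi_{nj}=dp$, every estimator has Bayes risk at least
$$\mu^2\sum_j\mathbb E[\pi_{nj}(1-\pi_{nj})]\ge\frac{\mu^2}2\sum_j\mathbb E[\pi_{nj};\ \pi_{nj}<1/2]\ge\frac{\mu^2dp}4 .$$
Lemma C.1 with $\eta=1/16$ gives $R\ge\mu^2dp/8=s\mu^2/128$. ∎

## D Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* Take $M=144k\log(16d)$. Let $Z=\sum_{j\in A}\min\{X_j^2,M\}$ with $|A|=N$. Independence and the inequality $e^u\le1+2u$ on $[0,1]$ give $\mathbb Ee^{Z/M}\le e^{2N/M}$. By Jensen's inequality,
$$T(Z)\le M\log\big(m\,\mathbb Ee^{Z/M}\big)\le2N+M\log m .$$

For large $d$ we have $M\log m\le d^{1-\varepsilon/2}/2$. So the truncated gain in dimension $d_r$ is at most 3 for all $r\le(\varepsilon/2)\log_2d$. All these indices are below $\ell$, because $s\le d^{1-\varepsilon}$. Thus $H_M\ge(\varepsilon/6)\log_2d\ge1$ for large $d$, and the second part of Theorem 4.1 applies. ∎

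*Proof of Proposition 4.3.* Repeat Appendix C with $M=\infty$, with $W(u)=u/\phi_d$, and with $\ell/\phi_d$ in place of $H$. Steps 1, 2 and 4 are unchanged. Now $(a_i,X^i)$ is independent of $\zeta$, so
$$\mathbb E[a_iZ_{ij}\pi_{i-1,j}]=\mathbb E[a_iZ_{ij}\zeta_j]=p\,\mathbb E[a_iZ_{ij}].$$
By (1), $\sum_{i,j}\mathbb E[a_iZ_{ij}]\le2kd\phi_d$. This gives (6). ∎

## E Gains in the Examples

Let $S_N=X_1^2+\dots+X_N^2$. Suppose $T(S_N)\asymp h(N)$, where $h$ is nondecreasing and $h(t)/t$ is nonincreasing on $[1,\infty)$. Comparing the dyadic sum with an integral gives
$$H\asymp\int_s^{2d}\frac{dt}{h(t)} .$$
So the column $H$ of the table follows from the column $\phi_N$. To bound $K$ we use, for $Q=Q_{[N]}$,
$$\mathbb E_Q[X_1^2X_2^2]\le\frac{T(S_N^2)}{N(N-1)},\qquad \mathbb E_QX_1^4\le\min\Big\{\frac{T(S_N^2)}N,\ T(X_1^4)\Big\}. \tag{7}$$
The row for independent signs is immediate.

*Gaussian and Weibull.* A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$ [13]. In the Weibull case, write $|X_j|=c_\alpha\|G_j\|^{2/\alpha}$ with independent standard Gaussian $G_j\in\mathbb R^2$. Then $S_N^{\alpha/4}$ is a $C_\alpha$-Lipschitz function of $(G_j)$, with mean at most $N^{\alpha/4}$. The same holds in the Gaussian case with $\alpha=2$.

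Hence $S_N$ is stochastically dominated by $C_\alpha(N+\omega^{2/\alpha})$, where $\omega$ is standard exponential. Conditioned on its top $1/m$ fraction, $\omega$ has the law of $L+\omega$. Therefore
$$T(S_N)\lesssim N+L^{2/\alpha},\qquad T(S_N^2)\lesssim(N+L^{2/\alpha})^2 .$$
Conversely, $T(S_N)\ge\max\{N,T(X_1^2)\}\gtrsim N+L^{2/\alpha}$. Now (7) gives $\kappa_N\lesssim s+L^{4/\alpha}$. In the Gaussian case $\mathbb E_QX_1^4=3\mathbb E_Q[X_1^2X_2^2]$, so $\kappa_N\asymp s$.

*Independent $t_\nu$.* We use the Fuk–Nagaev inequality [11]. For independent centered $\xi_j$ with total variance $v$, and any $t,a>0$, it states that
$$\mathbb P\Big(\sum_j\xi_j\ge t\Big)\le\sum_j\mathbb P(\xi_j\ge t/a)+(eav/t^2)^a .$$
Taking $\xi_j=X_j^2-1$ and $a=\nu/2$ gives $\mathbb P(S_N\ge N+t)\lesssim Nt^{-\nu/2}$ for $t\ge N$. So the upper $u$-quantile of $S_N$ is $O(N+(N/u)^{2/\nu})$.

Averaging over $u\le1/m$ gives $T(S_N)\lesssim h(N)$ and $T(S_N^2)\lesssim h(N)^2$, where $h(N)=N+(mN)^{2/\nu}$. Conversely, $\max_{j\le N}X_j^2\ge(mN)^{2/\nu}$ with probability at least $c_\nu/m$, so $T(S_N)\gtrsim h(N)$. By (7), $\kappa_N\lesssim N+s$, and hence $K\lesssim d$.

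*Multivariate $t_\nu$.* Write $X=\chi G$, with $G$ standard Gaussian and $\chi$ an independent scale factor. Thresholding on $\chi$ shows that $\phi_N\ge T(\chi^2)\gtrsim m^{2/\nu}$. Also $\phi_N\le\phi_1\lesssim m^{2/\nu}$. Finally, $\mathbb E_Q[X_1^2X_2^2]\le\mathbb E_QX_1^4\le T(X_1^4)\lesssim m^{4/\nu}$, so $\kappa_N\lesssim s$.

## F Proof of Theorem 3.4

By scaling, take $\sigma=1$.

### F.1 Lower Bounds for Pools

We may assume that exactly $k$ labels are requested. Let $\mathcal E_j$ be the sum of $(X_j^i)^2$ over the labeled points.

*Bounded $x$.* This case follows the argument of [2]. Use the prior of Lemma C.1 with $\eta=1/32$ and $\mu^2=\min\{B^2/s,\ 1/(4k\phi_d)\}$. Let $P_{0j}$ and $P_{1j}$ be the laws of the data given $\zeta_j=0$ and $\zeta_j=1$. Convexity and the chain rule for the divergence [8] give
$$\mathrm{KL}(P_{0j}\|P_{1j})\le\tfrac12\mu^2\,\mathbb E[\mathcal E_j\mid\zeta_j=0]\le\mu^2\,\mathbb E\mathcal E_j .$$
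By (1), $\sum_j\mathbb E\mathcal E_j\le2kd\phi_d$. Pinsker's inequality then shows that the total variation distances $\mathrm{TV}_j$ between $P_{0j}$ and $P_{1j}$ average at most $1/2$.

The Bayes risk is thus at least $\frac14\mu^2p\sum_j(1-\mathrm{TV}_j)\ge\mu^2dp/8$. Lemma C.1 gives $R_{\rm pool}\ge c\min\{B^2,s/(k\phi_d)\}$. Since $1/\phi_d\asymp d/(d+L)\gtrsim\min\{1,x\}$, this proves (a) when $x$ is at most any fixed constant.

*Large $x$.* Fix $\eta\in(0,1/4]$, and let $x$ be large in terms of $\eta$. Put
$$N=\Big\lceil\frac{s+L}\eta\Big\rceil\le\frac{2d}{\eta x},\qquad t^2=2k(1+L)+4N\log\frac{ed}N,\qquad \tau=\frac{(\sqrt{kN}+t)^2}N .$$
Since $\log(ed/s)\le2\ell$, we have $\tau\le k\big(1+\sqrt{2\eta+8\ell/k}\big)^2$.

The pool has at most $\exp\big(k(1+L)+N\log(ed/N)\big)$ submatrices with $k$ rows and $N$ columns. By Gaussian concentration and a union bound, with probability at least $1-N/d$ all of them have Frobenius norm at most $\sqrt{kN}+t$. On this event fewer than $N$ coordinates have $\mathcal E_j>\tau$, however the rows are chosen.

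Let $\mu^2=\min\{B^2/s,\ 2(1-2\eta)\log(x)/\tau\}$, and project $\hat\beta$ as in Lemma C.1. Write $\mathbb P_S$ for the law under $\beta=\mu\mathbf 1_S$. Define
$$\Omega_j=\{\mathcal E_j>\tau\}\cup\{\hat\beta_j>\eta\mu\}.$$
For every $S$ we have $\sum_j\mathbb P_S(\Omega_j)\le2N+s/\eta\le3N$.

Fix $S$ of size $s-1$ and $j\notin S$. Stop the experiment just before it observes a label that would bring the running value of $\mathcal E_j$ above $\tau$. A row is chosen before its label is seen, so $\Omega_j$ is determined by the stopped experiment.

Under $\mathbb P_{S\cup\{j\}}$, the stopped log-likelihood ratio against $\mathbb P_S$ equals
$$\tfrac12\mu^2\sum(X^i_j)^2+\mu\sum X_j^i\epsilon^i,$$
with sums over the observed labels. The first term is at most $(1-2\eta)\log x$. The second is a martingale sum with variance at most $2\log x$. Split according to whether the log-likelihood ratio exceeds $(1-\eta)\log x$. Chebyshev's inequality gives
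$$\mathbb P_{S\cup\{j\}}(\Omega_j)\le x^{1-\eta}\,\mathbb P_S(\Omega_j)+\frac2{\eta^2\log x}.$$

There are at least $d/2$ indices $j\notin S$. The average of the right side over them is at most $12x^{-\eta}/\eta+2/(\eta^2\log x)\le\eta$. Outside $\Omega_j$, coordinate $j$ has squared error at least $(1-\eta)^2\mu^2$. Averaging also over $S$ bounds the risk under a uniformly random support of size $s$, and gives
$$R_{\rm pool}\ge(1-\eta)^3\min\Big\{B^2,\ \frac{2(1-2\eta)\,s\log x}\tau\Big\}.$$

Taking $\eta=1/4$ completes (a). Under the hypotheses of (b), we pass to the limit and then let $\eta\to0$. This gives $R_{\rm pool}\ge(2-o(1))\Theta$.

### F.2 The Sharp Upper Bound

The hypotheses of (b) imply $k/(s\ell)\to\infty$ and $\Theta\to0$. Fix $\eta\in(0,1/4)$, and use three consecutive parts of the stream.

*Initial estimate.* Run Multiscale Thresholding with $\lfloor\eta n\rfloor$ observations and $\lfloor\eta k\rfloor$ labels. This changes $L$ by $O(1)$. By Theorem 3.1, the output $b$ is $s$-sparse and $\Delta=\beta-b$ satisfies $\mathbb E\|\Delta\|^2=O_\eta(\Theta)$. Put $v=1+\|\Delta\|^2$, so that $\mathbb Ev\to1$.

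*Passive screening.* Condition on $b$, and label the next $q=\lfloor(1-2\eta)k\rfloor$ observations. Let $y\sim\mathcal N(0,vI_q)$ be the vector of their residuals $Y^i-\langle X^i,b\rangle$. Put $u_j=\sum_iX_j^iy_i/\|y\|$. Gaussian conditioning gives
$$u_j=\Delta_j\|y\|/v+z_j,$$
where $z\sim\mathcal N(0,I-\Delta\Delta^T/v)$ is independent of $y$.

Let $N=\lceil s+L\rceil$. Choose a set $A$ of size $3s+N$ that contains the support of $b$ and the indices of the $2s+N$ largest $|u_j|$. Let $t_*$ be the $N$-th largest $|z_j|$ among the coordinates with $\Delta_j=0$. Then $|u_j|\le t_*$ for every $j\notin A$. Markov's inequality gives $\mathbb P(t_*>t)\le2xe^{-t^2/2}$, and hence $\mathbb Et_*^2\le2\log(2x)+2$.

For $j\notin A$, the entry $\Delta_j$ vanishes unless $\beta_j\ne0$, and in any case $|\Delta_j|\le v(t_*+|z_j|)/\|y\|$. Since $\mathbb E[v^2/\|y\|^2\mid b]=v/(q-2)$, we obtain
$$\mathbb E\|\Delta_{A^c}\|^2\le\frac{s\,\mathbb Ev}{q-2}\Big(\sqrt{2\log(2x)+2}+1\Big)^2=\frac{2+o(1)}{1-2\eta}\,\Theta .$$

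*Active refinement.* Run Multiscale Thresholding again, with $\lfloor\eta n\rfloor$ observations and $\lfloor\eta k\rfloor$ labels. Use covariates $X_A$, response $Y-\langle X,b\rangle$ and sparsity $2s$. The target is $\Delta_A$. The noise is Gaussian, independent of $X_A$, and has variance at most $v$.

Since $|A|=O(s+L)$, this problem has $H=O(1)$ and $K=O(s\ell)$. By Theorem 3.1, its output $\hat\Delta_A$ has expected squared error at most
$$O_\eta(s/k)+4e^{-c\eta k/(s\ell)}\,\mathbb E\|\Delta\|^2=o(\Theta).$$

Return $b+\hat\Delta_A$. The three parts together read at most $n$ observations and label at most $k$. The risk is at most $(2+o(1))\Theta/(1-2\eta)$. Since $\eta$ is arbitrary and $R_{\rm pool}\le R$, part (b) follows. ∎
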